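\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jis}{J_{\mathrm{IS}}}
\newcommand{\Jpr}{J_{\mathrm{pr}}}
\newcommand{\smax}{s_{\max}}
\newcommand{\smin}{s_{\min}}

\begin{document}

\title{Worst-Case Performance of Insertion Search for \\ Age of Information Minimization with Cyclic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far from optimum Insertion Search (IS) can be. IS builds a cyclic schedule for a multi-source generate-at-will status update system by starting from round robin and repeatedly making the best single insertion. We assume error-free transmissions, independent service times of finite variance, a fixed finite lookahead, and no limit on the pattern size. We first show that the weighted age of information of IS exceeds neither that of the best probabilistic scheduler, nor twice the cyclic optimum, by more than the largest mean service time. None of the coefficients in these two bounds can be lowered. When the mean service times are within a factor of two of each other, the worst-case ratio of IS to the cyclic optimum, over all network sizes, is exactly $2$. We then show that for arbitrary means IS has no constant ratio, even with three sources. If the squared coefficients of variation of the service times are at most $c$, the worst-case ratio is $\Theta(\sqrt{1+c})$ for every number of sources $N\ge3$, with absolute constants (a large one in the upper bound). In particular, the ratio is bounded for deterministic, exponential and geometric service times, whatever the weights and means. The upper bounds hold for every pattern that no single insertion improves.
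\end{abstract}

\section{Introduction}
A monitor that tracks many physical processes over one channel has to decide how often, and in what order, to refresh them. In the generate-at-will (GAW) model, a server polls one of $N$ sources, receives a fresh sample after a random service time, and then polls again. The age of information (AoI) of a source is the time since its latest received sample was taken \cite{kaul,survey}. The weighted sum of the mean ages is called the system AoI.

Two kinds of schedulers operate without observing the ages. A probabilistic scheduler (P-GAW) draws each source independently from a fixed distribution. A cyclic scheduler (C-GAW) repeats a finite pattern that is computed offline. Gamgam, Akar and Ulukus \cite{gau} proposed Insertion Search (IS) for computing the pattern. IS starts from round robin (RR), repeatedly inserts the single transmission that gives the lowest system AoI, and stops after $y$ consecutive steps without an improvement. It is shown in \cite{gau} that IS is optimum for two sources. For more sources, the evidence in its favor is numerical.

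IS never removes or reorders a transmission. Each source therefore keeps the place that RR gave it, however long and unimportant its packets are, and the only remedy is to insert other transmissions one at a time. This paper asks how much can be lost in this way.

Let $\Jis$ be the system AoI of IS with a fixed lookahead $y$ and no limit on the pattern size. Let $J^*$ and $\Jpr^*$ be the optimum values for C-GAW and P-GAW, and let $\smax$ and $\smin$ be the largest and smallest mean service times. For error-free transmissions, our contributions are as follows:
\begin{itemize}
\item We prove that
\[
\Jis\le \Jpr^*+\smax,\qquad \Jis\le 2J^*+\smax ,
\]
and that each of the four coefficients is the best possible. When $\smax\le2\smin$, the worst-case value of $\Jis/J^*$ over all $N$ is exactly $2$.
\item We show that $\Jis/J^*$ and $\Jis/\Jpr^*$ are unbounded already for $N=3$. Thus the optimality of IS for two sources does not extend to three, even approximately.
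\item We identify service time variability as the cause. If all squared coefficients of variation are at most $c$, then for each $N\ge3$ the worst-case value of $\Jis/J^*$ is $\Theta(\sqrt{1+c})$. The constants do not depend on $N$ or $y$, and the weights and means are unrestricted. The constant in our upper bound is large, so this result gives the order of growth only.
\end{itemize}
All of these rest on a closed-form expression for the effect of one insertion. The same expression reduces the cost of running IS up to pattern size $K$ from the $O(N^2K^3)$ operations of \cite{gau} to $O(NK^2)$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:method} analyzes a single insertion. Sections~\ref{sec:additive} and~\ref{sec:scov} prove the upper bounds, and Section~\ref{sec:examples} gives matching examples. Section~\ref{sec:conc} lists what remains open.

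\section{Related Work}\label{sec:related}
The closest work is \cite{gau}, from which we take the model, the algorithm and the expression for the mean AoI. IS is used as a benchmark for channels with packet drops in \cite{drops}, and it is adapted to systems with dedicated and shared servers in \cite{shared}. Its running time is one motivation for the scalable heuristics of \cite{massive}. We know of no earlier worst-case analysis of IS for $N\ge3$.

Guarantees are known for other schedulers. \cite{kadota} gives optimality ratios for randomized, max-weight and Whittle-index policies in slotted networks. \cite{saurav} shows that a randomized policy is $3$-competitive for Poisson arrivals and general service times.

Up to an additive constant, the system AoI of a pattern is the objective of the data broadcast problem, with half the service time variance acting as a broadcast cost. The square-root lower bound for that problem goes back to \cite{ammar}. For unit lengths, \cite{barnoy} gives a $9/8$-approximation, and \cite{ksy} gives an approximation scheme when the costs are bounded. For unequal lengths, \cite{ks} proves strong NP-hardness and gives $3$-approximations. Lemma~\ref{lem:compare} below is a standard comparison of this kind, and we claim no novelty for it. None of these algorithms is a local search over patterns, and our aim is to characterize IS rather than to improve on their ratios.

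Adding up local optimality conditions with multipliers taken from a reference solution is the usual way to bound a locality gap, see e.g., \cite{arya}. The work here lies in choosing the insertions to be tested.

\section{System Model}\label{sec:model}
There are $N\ge2$ sources with weights $w_n>0$ that sum to one. The service times of source-$n$ are i.i.d.\ with mean $s_n>0$, second moment $q_n<\infty$, variance $v_n=q_n-s_n^2$, and squared coefficient of variation (scov) $c_n=v_n/s_n^2$. Service times are independent across sources, there are no errors, and the server never idles or preempts. We write $\bar s=\sum_n w_ns_n$ and $x^+=\max\{x,0\}$.

A pattern $P$ is a finite sequence in which every source appears. We draw its periodic repetition on the real line, giving each transmission of source-$n$ its \emph{mean} length $s_n$. The resulting intervals are called \emph{jobs}, and their endpoints are called \emph{boundaries}. The period of this drawing is $T$. A \emph{gap} of source-$n$ runs from the start of one of its jobs to the start of the next.

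A \emph{rate vector} is a positive vector $f$ with $\sum_nf_ns_n=1$, and we put
\[
R(f)=\tfrac12\sum_n f_nq_n .
\]
If source-$n$ appears $k_n$ times in $P$, then $f_n=k_n/T$ defines the rate vector of $P$.

Let $\tilde s_n$ and $\tilde q_n$ be the first two moments of the time from the end of a source-$n$ transmission to the start of the next one. For both C-GAW and P-GAW, \cite[Section~IV]{gau} shows that the mean AoI of source-$n$ is
\begin{equation}\label{eq:gau}
s_n+\frac{q_n+2s_n\tilde s_n+\tilde q_n}{2(s_n+\tilde s_n)} .
\end{equation}
For a pattern, the numerator in \eqref{eq:gau} is the average over the gaps of the squared gap length plus the variances of the jobs in the gap. Hence the system AoI is
\begin{equation}\label{eq:J}
J(P)=\bar s+\frac12\sum_nf_nv_n+\sum_nw_nA_n,\qquad A_n=\frac1{2T}\sum_{G}G^2,
\end{equation}
where $G$ ranges over the lengths of the gaps of source-$n$ in one period. We let $J^*=\inf_PJ(P)$.

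For P-GAW with probabilities $p_n$, \cite{gau} gives $\tilde s_n=\sum_{m\ne n}p_ms_m/p_n$ and $\tilde q_n=\sum_{m\ne n}p_mq_m/p_n+2\tilde s_n^2$. In terms of the rate vector $f_n=p_n/\sum_mp_ms_m$, the system AoI is then
\begin{equation}\label{eq:Jpr}
\Jpr(f)=\sum_n\frac{w_n}{f_n}+R(f).
\end{equation}
Its minimum over all rate vectors is $\Jpr^*$.

IS has two parameters, the lookahead $y\ge1$ and the size limit $K_{\max}$. It starts from the RR pattern $[1,2,\ldots,N]$. At each step it moves to a pattern of least system AoI among those obtained by inserting one job at one boundary, with ties broken arbitrarily. It stops when $y$ consecutive steps fail to improve on the best pattern seen, or when the size reaches $K_{\max}$, and it returns the best pattern seen. We define $\Jis$ as the limit of the returned system AoI as $K_{\max}\to\infty$. If IS stops by itself, this is the system AoI of its output. Finally, a pattern is called \emph{stable} if no single insertion lowers its system AoI.

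\section{Analytical Method}\label{sec:method}
We begin by comparing the two benchmarks.

\begin{lemma}\label{lem:compare}
Let a pattern have rate vector $f$, and let $R_0=\frac12\sum_nf_ns_n^2$. Then $R_0\le\smax/2$, and
\begin{equation}\label{eq:An}
A_n\ge\max\Big\{\frac1{2f_n},\,R_0\Big\}\quad\text{for every }n .
\end{equation}
Consequently, $\Jpr^*\le3J^*$.
\end{lemma}
\begin{proof}
The bound on $R_0$ follows from $\sum_nf_ns_n=1$. The $f_nT$ gaps of source-$n$ have total length $T$, so the Cauchy--Schwarz inequality gives $A_n\ge1/(2f_n)$. The square of a gap length is at least the sum of the squared lengths of its jobs, which gives $A_n\ge R_0$. Since $R(f)=R_0+\frac12\sum_nf_nv_n$, we obtain $\Jpr(f)\le3\sum_nw_nA_n+\frac12\sum_nf_nv_n$. By \eqref{eq:J}, this is at most three times the system AoI of the pattern.
\end{proof}

Fix a pattern $P$ and a boundary $b$. Let $a_n(b)$ be the distance back from $b$ to the start of the last source-$n$ job before $b$. Let $d_n(b)$ be the distance forward from $b$ to the end of the first source-$n$ job after $b$. Both are at least $s_n$. We call the interval $[b-a_n(b),\,b+d_n(b)]$ the \emph{span} of source-$n$ at $b$, and define
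\[
\Phi_n(b)=a_n(b)+d_n(b),\qquad \Gamma(b)=\sum_nw_n\Phi_n(b).
\]
Thus $\Phi_n(b)$ is the mean of the next peak age of source-$n$, and $\Phi_n(b)-s_n$ is the length of the corresponding gap. The \emph{marginal age} of inserting source-$n$ at $b$, and its least value, are
\begin{equation}\label{eq:mu}
\mu(n,b)=\Gamma(b)+\frac{q_n/2-w_na_n(b)d_n(b)}{s_n},\qquad \lambda(P)=\min_{n,b}\mu(n,b).
\end{equation}

\begin{lemma}\label{lem:insert}
If $P'$ is obtained from $P$ by inserting source-$n$ at $b$, then
\begin{equation}\label{eq:insert}
J(P')=J(P)+\frac{s_n}{T+s_n}\big(\mu(n,b)-J(P)\big).
\end{equation}
In particular, $P$ is stable if and only if $J(P)\le\lambda(P)$.
\end{lemma}
\begin{proof}
We compute the change in the product $TJ$ from \eqref{eq:J}. The first two terms of \eqref{eq:J} contribute $s_n\bar s+v_n/2$. Put $G_m=\Phi_m(b)-s_m$. For $m\ne n$, a gap of length $G_m$ grows by $s_n$, which contributes $w_m(G_ms_n+s_n^2/2)$. For source-$n$, write $a=a_n(b)$ and $d=d_n(b)$. A gap of length $G_n=a+d-s_n$ is replaced by gaps of lengths $a$ and $d$, which contributes
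\[
\tfrac12w_n\big(a^2+d^2-G_n^2\big)=w_n\big(G_ns_n+s_n^2/2-ad\big).
\]
The total is $s_n\Gamma(b)+q_n/2-w_nad=s_n\mu(n,b)$. Hence $(T+s_n)J(P')=TJ(P)+s_n\mu(n,b)$.
\end{proof}

For a pattern of size $K$, all of the values $a_n(b)$ and $d_n(b)$ can be computed with one forward and one backward sweep per source. By \eqref{eq:insert}, one step of IS therefore needs only $O(NK)$ operations.

We will use the definition of $\lambda=\lambda(P)$ in the form
\begin{equation}\label{eq:star}
w_na_n(b)d_n(b)\le s_n\big(\Gamma(b)-\lambda\big)+q_n/2\qquad\text{for all }n\text{ and }b.
\end{equation}
The next lemma converts bounds on $\lambda$ into bounds on IS, without assuming that IS stops.

\begin{lemma}\label{lem:descent}
Let $\beta>0$ and $0<\eta\le1$. Suppose that every pattern with $J(P)>\beta$ satisfies $J(P)-\lambda(P)\ge\eta\,(J(P)-\beta)$. Then every stable pattern has $J(P)\le\beta$, and $\Jis\le\beta$ for every $y$. If $\eta=1$, then for finite $K_{\max}$ the output of IS has system AoI at most
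\begin{equation}\label{eq:finite}
\beta+\Big(\frac N{K_{\max}}\Big)^{r}\big(J(\mathrm{RR})-\beta\big)^+,\qquad r=\frac{\smin}{\smax}.
\end{equation}
\end{lemma}
\begin{proof}
The claim about stable patterns follows from Lemma~\ref{lem:insert}. Suppose that the current pattern has size $K$ and $J(P)>\beta$. Since $T\le K\smax$, the insertion attaining $\lambda(P)$ lowers $J$ by at least $\eta(J(P)-\beta)\,r/(K+r)$. The insertion chosen by IS does at least as well.

So, until it reaches a pattern with $J\le\beta$, IS improves at every step and can be stopped only by the size limit. Each such step multiplies $J-\beta$ by at most $1-\eta r/(K+r)$, and the product of these factors tends to zero. For $\eta=1$ the factor is $(1+r/K)^{-1}\le(K/(K+1))^r$, which gives \eqref{eq:finite}.
\end{proof}

\section{Guarantee in Terms of the Largest Mean Service Time}\label{sec:additive}
An insertion helps its source most at the middle of a span, and it harms the other sources in proportion to $\Gamma$ at that point. We therefore test the middles of the spans around a boundary at which $\Gamma$ is largest.

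\begin{lemma}\label{lem:max}
For every pattern $P$ and every rate vector $f$,
\begin{equation}\label{eq:max}
\lambda(P)\le R(f)+\sum_nw_n\max\Big\{\smax,\ \frac1{f_n}+\frac{\smax}2\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $s=\smax$. Let $b^*$ maximize $\Gamma$, and put $\phi_n=\Phi_n(b^*)$. The span of source-$n$ at $b^*$ begins and ends with a job of length $s_n$. Its midpoint therefore lies between its first and last interior boundaries, and some interior boundary $b_n$ is within $s/2$ of the midpoint. The span at $b_n$ is the same as the span at $b^*$, so
\[
a_n(b_n)d_n(b_n)\ge\tfrac14(\phi_n^2-s^2)^+ .
\]
Apply \eqref{eq:star} at $b_n$, use $\Gamma(b_n)\le\Gamma(b^*)=\sum_mw_m\phi_m$, multiply by $f_n$, and sum over $n$. Since $\sum_nf_ns_n=1$, this gives
\[
\lambda(P)\le R(f)+\sum_nw_nh_n,\qquad h_n=\phi_n-\tfrac14f_n(\phi_n^2-s^2)^+ .
\]
If $\phi_n\le s$, then $h_n\le s$. If $\phi_n>s$ and $f_ns\ge2$, then $f_n(\phi_n+s)/4\ge1$, and again $h_n\le s$. In the remaining case, $\phi_n-f_n\phi_n^2/4\le1/f_n$ and $f_ns^2/4\le s/2$, so $h_n\le1/f_n+s/2$.
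\end{proof}

\begin{theorem}\label{thm:additive}
Let
\[
\beta=\min\big\{\Jpr^*+\smax,\ \ 2J^*+\smax-2\bar s\big\}.
\]
Every stable pattern has system AoI at most $\beta$. For every lookahead $y$ we have $\Jis\le\beta$, and \eqref{eq:finite} holds for finite $K_{\max}$. In particular, $\Jis\le2J^*$ whenever $\smax\le2\smin$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:descent} with $\eta=1$, it suffices to show that $\lambda(P)\le\beta$ for every $P$. The maximum in \eqref{eq:max} is at most $1/f_n+\smax$. Hence $\lambda(P)\le\Jpr(f)+\smax$ for every $f$, which gives the first bound.

For the second bound, let $Q$ be any pattern, and let $f$, $A_n$ and $R_0$ refer to $Q$. Lemma~\ref{lem:compare} gives
\[
R_0+\smax\le A_n+\smax,\qquad R_0+\frac1{f_n}+\frac{\smax}2\le2A_n+\smax .
\]
Substituting these into \eqref{eq:max} and using \eqref{eq:J},
\[
\lambda(P)\le\frac12\sum_nf_nv_n+2\sum_nw_nA_n+\smax\le2\big(J(Q)-\bar s\big)+\smax .
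\]
We now take the infimum over $Q$. The last statement follows from $\bar s\ge\smin$.
\end{proof}

By \eqref{eq:An} and the Cauchy--Schwarz inequality, $J^*\ge\frac12(\sum_n\sqrt{w_ns_n})^2$. This grows linearly in $N$ when the weights are of order $1/N$ and the means lie in a fixed range. In such networks the term $\smax$ is negligible, and IS is asymptotically at least as good as every probabilistic scheduler.

\section{Guarantee in Terms of Service Time Variability}\label{sec:scov}
Theorem~\ref{thm:additive} says little when some packets are much longer than $J^*$. Nothing can be inserted inside a job, so the middle of a span may then be out of reach.

We handle this case by showing that a stable pattern far from optimum would have two incompatible properties. First, it would spend almost all of its time on long jobs, whose average length is at most about $2\lambda$. Second, if the scovs are small enough, stability of the short stretches between these jobs would force the same average to be at least about $2.05\lambda$.

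Let $s(j)$ be the length of job $j$, and let $j^-$ and $j^+$ be its endpoints. At either endpoint, $\Phi_n\ge s(j)$ for every $n$. We define the \emph{excess} of job $j$ and its time average by
\[
e_j=\tfrac12\big(\Gamma(j^-)+\Gamma(j^+)\big)-s(j)\ge0,\qquad \bar e=\frac1T\sum_js(j)e_j ,
\]
where sums over $j$ cover one period.

\begin{lemma}\label{lem:avg}
For every pattern, with $J=J(P)$, $\lambda=\lambda(P)$ and $B=\Jpr^*$,
\begin{align}
\Gamma(b)&\ge\lambda-B\quad\text{for every boundary }b,\label{eq:floor}\\
\textstyle\sum_js(j)^2&\le2JT,\label{eq:squares}\\
\bar e^{\,2}&\le6B\,(2J-\lambda+B).\label{eq:excess}
\end{align}
\end{lemma}
\begin{proof}
Let $f$ attain $\Jpr^*$, so that $R(f)\le B$ and $\sum_nw_n/f_n\le B$. Multiplying \eqref{eq:star} by $f_n$ and summing over $n$ gives $0\le\Gamma(b)-\lambda+R(f)$, which proves \eqref{eq:floor}.

Now choose a job $j$ with probability $s(j)/T$, and let $b$ be one of its two endpoints, chosen uniformly. Fix $n$ and a span of source-$n$ of length $\phi$. Let $0=t_0<t_1<\dots<t_{k+1}=\phi$ be the positions of the boundaries in this span, and put $h_i=t_{i+1}-t_i$, so that $h_0=h_k=s_n$. Each boundary of the pattern is an interior boundary of exactly one span of source-$n$.

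For $1\le i\le k$, the boundary $t_i$ is chosen with probability $(h_{i-1}+h_i)/(2T)$. These probabilities sum to $(\phi-s_n)/T$, and $\phi-s_n$ is the gap length. Hence $\E[\Phi_n(b)]=2A_n+s_n$, and by \eqref{eq:J},
\begin{equation}\label{eq:meanGamma}
\E[s(j)]\le\E[\Gamma(b)]\le2J .
\end{equation}
This proves \eqref{eq:squares}.

The trapezoid rule underestimates the integral of $t(\phi-t)$ over an interval of length $h$ by exactly $h^3/6$. Therefore,
\[
\sum_{i=1}^k\frac{h_{i-1}+h_i}2\,t_i(\phi-t_i)=\frac16\Big(\phi^3-\sum_{i=0}^kh_i^3\Big)=\frac16\sum_{i=0}^kh_i(\phi^2-h_i^2)\ge\frac16\sum_{i=0}^kh_i(\phi-h_i)^2 .
\]
The left side is the contribution of this span to $T\,\E[a_n(b)d_n(b)]$. The last sum is at least its contribution to $T\,\E[(\Phi_n(b)-s(j))^2]$, in which the terms $i=0$ and $i=k$ have only half weight. Summing over the spans, and using \eqref{eq:star} and \eqref{eq:meanGamma}, we obtain
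\[
\tfrac16w_n\E\big[(\Phi_n(b)-s(j))^2\big]\le s_n(2J-\lambda)+q_n/2 .
\]
We multiply by $f_n$ and sum over $n$. Since $\bar e=\sum_nw_n\E[\Phi_n(b)-s(j)]$, the Cauchy--Schwarz inequality gives
\[
\bar e^{\,2}\le\Big(\sum_n\frac{w_n}{f_n}\Big)\sum_nw_nf_n\E\big[(\Phi_n(b)-s(j))^2\big]\le6B\,(2J-\lambda+B).\qedhere
\]
\end{proof}

For the next lemma, time is measured in units for which $\lambda(P)=1$. A job is \emph{long} if its length is at least $1/2$, and \emph{short} otherwise. A \emph{block} is the possibly empty run of short jobs between two consecutive long jobs. Given $\varepsilon>0$, source-$n$ is \emph{noisy} if $q_n>2\varepsilon s_n$, and \emph{quiet} otherwise. We let $W$ be the total weight of the noisy sources, and
\[
\kappa=\ln\big(1+e^{-1/2}\big)<0.475 .
\]
The proof of Theorem~\ref{thm:scov} depends on the fact that $\kappa<1/2$.

\begin{lemma}\label{lem:block}
Suppose that $\lambda(P)=1$ and that $\Gamma(b)\ge1-\varepsilon$ at every boundary. Let a block occupy $[0,\ell]$, preceded by a long job of length $L$ and followed by one of length $L'$. Put $X=\Gamma(0)-L+\Gamma(\ell)-L'$. Then
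\begin{equation}\label{eq:block}
1-\varepsilon\le\kappa\,(L+L'+X-2+2\varepsilon)+X+\ell+W(L+L').
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta(b)=\Gamma(b)-1+\varepsilon\ge0$. For a quiet source, \eqref{eq:star} implies
\begin{equation}\label{eq:quiet}
w_na_n(b)d_n(b)\le s_n\theta(b).
\end{equation}
Let $t=\ell/2$. If $t$ is a boundary, put $\xi=t$. Otherwise, let $\xi$ be a random endpoint of the job containing $t$, with probabilities chosen so that $\E[\xi]=t$. Put $\bar\theta=\E[\theta(\xi)]$. We bound $\E[\Gamma(\xi)]$ source by source. Define
\[
X_n=(\Phi_n(0)-L)+(\Phi_n(\ell)-L').
\]
Both terms are nonnegative, and $\sum_nw_nX_n=X$.

\emph{Sources with no job in the block.} Here $\Phi_n(\xi)=\Phi_n(0)=\Phi_n(\ell)\ge L+L'$, so $\Phi_n(\xi)\le X_n$.

\emph{Sources with a job in the block.} If $\xi$ precedes all of these jobs, then $\Phi_n(\xi)=\Phi_n(0)\le a_n(0)+\ell$. If $\xi$ follows all of them, then $\Phi_n(\xi)=\Phi_n(\ell)\le d_n(\ell)+\ell$. Otherwise the span at $\xi$ lies in the block, and $\Phi_n(\xi)\le\ell$. In every case,
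\[
\Phi_n(\xi)\le X_n+L+L'+\ell ,
\]
and this is the bound that we use for noisy sources.

Let $\mathcal Q$ be the set of quiet sources with a job in the block. For $n\in\mathcal Q$, let $\pi_n$ and $\pi_n'$ be the probabilities that $\xi$ precedes, and follows, all of its jobs in the block. Then $\E[\Phi_n(\xi)]\le\ell+\pi_na_n(0)+\pi'_nd_n(\ell)$. Adding up the bounds for all sources,
\begin{equation}\label{eq:split}
\E[\Gamma(\xi)]\le X+\ell+W(L+L')+\sum_{n\in\mathcal Q}\pi_nw_na_n(0)+\sum_{n\in\mathcal Q}\pi'_nw_nd_n(\ell).
\end{equation}

If $\ell=0$, both sums are empty, and \eqref{eq:firstsum} below is trivial. Otherwise, fix $n\in\mathcal Q$ with $\pi_n>0$. Let $[u-s_n,u]$ be its first job in the block, and let $I_n=[u-s_n,u]\cap[t,\ell]$. There are two possibilities:
\begin{itemize}
\item The job lies in $[t,\ell]$. Then $\pi_n=1$.
\item The job contains $t$ in its interior. Then $\xi\in\{u-s_n,u\}$ and $\pi_n=(u-t)/s_n$.
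\end{itemize}
In both cases,
\[
|I_n|=\pi_ns_n,\qquad \E\big[(u-\xi)\mathbf 1\{\xi\le u-s_n\}\big]=u-t .
\]
At a boundary $b\in[0,u-s_n]$ we have $a_n(b)\ge a_n(0)$ and $d_n(b)=u-b$. We apply \eqref{eq:quiet} once at $b=0$, and once at $b=\xi$ on the event $\{\xi\le u-s_n\}$. Taking expectations and using $\theta\ge0$,
\[
w_na_n(0)\,u\le s_n\theta(0),\qquad w_na_n(0)\,(u-t)\le s_n\bar\theta .
\]
Since $u$ is the right endpoint of $I_n$, it follows that
\[
\pi_nw_na_n(0)\le|I_n|\min\Big\{\frac{\theta(0)}u,\frac{\bar\theta}{u-t}\Big\}\le\int_{I_n}\min\Big\{\frac{\theta(0)}x,\frac{\bar\theta}{x-t}\Big\}\,dx .
\]
The intervals $I_n$ have disjoint interiors and lie in $[t,2t]$. Splitting this interval at $x_0=(1+e^{-1/2})t$ gives
\begin{equation}\label{eq:firstsum}
\sum_{n\in\mathcal Q}\pi_nw_na_n(0)\le\int_t^{x_0}\frac{\theta(0)}x\,dx+\int_{x_0}^{2t}\frac{\bar\theta}{x-t}\,dx=\kappa\,\theta(0)+\frac{\bar\theta}2 .
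\end{equation}
Reversing time exchanges $a_n$ and $d_n$ and preserves \eqref{eq:quiet}. So the last sum in \eqref{eq:split} is at most $\kappa\,\theta(\ell)+\bar\theta/2$.

Finally, $\E[\Gamma(\xi)]=\bar\theta+1-\varepsilon$, so $\bar\theta$ cancels from \eqref{eq:split}. Substituting $\theta(0)+\theta(\ell)=L+L'+X-2+2\varepsilon$ gives \eqref{eq:block}.
\end{proof}

\begin{theorem}\label{thm:scov}
Suppose that $c_n\le c$ for all $n$, and let $C=4\cdot10^6$. Then every stable pattern has system AoI at most $C\sqrt{1+c}\,\Jpr^*$. Moreover, for every lookahead $y$,
\[
\Jis\le C\sqrt{1+c}\,\Jpr^*\le3C\sqrt{1+c}\,J^* .
\]
\end{theorem}
\begin{proof}
Put $B=\Jpr^*$ and $\beta=C\sqrt{1+c}\,B$. We claim that every pattern satisfies
\begin{equation}\label{eq:claim}
\lambda(P)\le\max\{J(P)/1.001,\ \beta\}.
\end{equation}
The theorem then follows from Lemma~\ref{lem:descent} with $\eta=1-1/1.001$, together with Lemma~\ref{lem:compare}.

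Suppose that \eqref{eq:claim} fails for some $P$. A change of time unit scales $J$, $\lambda$ and $B$ by the same factor and preserves the scovs, so we may assume that $\lambda(P)=1$. With $\varepsilon=1/2000$, we then have
\[
J(P)<1.001,\qquad B\sqrt{1+c}<\varepsilon^2 .
\]
Lemma~\ref{lem:avg} gives $\Gamma(b)\ge1-\varepsilon$ at every boundary, and $\bar e\le2.5\varepsilon=0.00125$.

\emph{The noisy sources have small weight.} A noisy source satisfies $q_n>2\varepsilon s_n\ge2\varepsilon\sqrt{q_n/(1+c)}$, so $\sqrt{q_n}>2\varepsilon/\sqrt{1+c}$. Applying the inequality of arithmetic and geometric means to \eqref{eq:Jpr},
\[
B\ge\sum_n\sqrt{2w_nq_n}\ge\sum_nw_n\sqrt{q_n}\ge\frac{2\varepsilon W}{\sqrt{1+c}} .
\]
Hence $W\le\varepsilon/2$.

\emph{The long jobs fill most of the period.} A short job has excess at least $1-\varepsilon-1/2>1/3$. The short jobs therefore have total length at most $3\bar eT\le0.004\,T$. Let the long jobs in one period have lengths $L_1,\dots,L_M$, so that $\sum_iL_i\ge0.996\,T$. By the Cauchy--Schwarz inequality and \eqref{eq:squares}, their average length $\bar L$ satisfies
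\[
\bar L\le\frac{\sum_iL_i^2}{\sum_iL_i}\le\frac{2.002}{0.996}<2.011,\qquad\text{and so}\qquad \frac TM\le\frac{\bar L}{0.996}<2.02 .
\]

\emph{Averaging over the blocks.} There are $M$ blocks in one period. The average of $L+L'$ over the blocks is $2\bar L<4.022$, and the average of $\ell$ is at most $0.004\,T/M<0.009$. The sum of $X$ over the blocks is twice the total excess of the long jobs. This total excess is at most $2\bar eT$, because long jobs have length at least $1/2$. So the average of $X$ is at most $4\bar eT/M<0.011$. The average of $W(L+L')$ is less than $0.002$.

Averaging \eqref{eq:block} over the blocks now gives
\[
0.9995\le0.475\,(4.022+0.011-2+0.001)+0.011+0.009+0.002<0.99 ,
\]
which is a contradiction.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}
Throughout this section, the lookahead $y$ is arbitrary but fixed. In both examples, IS returns the RR pattern.

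\subsection{Many Sources with Unit Service Times}\label{sec:exA}
Let $h$ be an integer with $M=h^2\ge\max\{y,4\}$, and take $N=2M$ sources with deterministic unit service times. There are $M$ \emph{heavy} sources of weight $w=1/(M+y)$, and $M$ \emph{light} sources of weight $yw/M\le w$. By \eqref{eq:J}, $J(\mathrm{RR})=M+1$.

Consider any pattern $P$ of size $2M+k$ with $1\le k\le y$, in which source-$n$ appears $1+i_n$ times. Then $\sum_ni_n=k$, and $1/(1+i_n)\ge1-i_n/2$. By \eqref{eq:An},
\[
J(P)\ge1+\Big(M+\frac k2\Big)\Big(1-\frac{wk}2\Big)=M+1+\frac k2\Big(1-\frac{M+k/2}{M+y}\Big)>M+1 .
\]
Hence none of the first $y$ steps improves on RR, and $\Jis=M+1$.

Now form a pattern with $h$ rounds. Each round lists all heavy sources in a fixed order, followed by $h$ light sources that have not yet appeared. The gaps have length $M+h$ for heavy sources and $h(M+h)$ for light sources, so
\[
J^*\le1+\frac{(M+yh)(M+h)}{2(M+y)}=\frac M2+O(\sqrt M).
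\]
For instance, with $y=1$ and $200$ sources, IS gives $101$ and this pattern gives less than $61$.

For P-GAW, give rate $(1-1/h)/M$ to each heavy source and rate $1/(hM)$ to each light source. Then \eqref{eq:Jpr} shows that $\Jpr^*\le M+O(\sqrt M)$.

\subsection{Three or More Sources with Variable Service Times}\label{sec:exB}
Fix $N\ge3$ and $c\ge9$. Put $\sigma=3/c$, and let $\delta>0$ be small. The sources are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Source & Mean & Variance & Weight\\ \hline\hline
$1$ & $\sigma$ & $3\sigma$ & $1-(N-1)\delta^2$\\ \hline
$2,\dots,N-1$ & $\delta$ & $0$ & $\delta^2$\\ \hline
$N$ & $1$ & $1-3\sigma$ & $\delta^2$\\ \hline
\end{tabular}
\end{center}
All scovs are at most $c$, and $\smax=1$. We call sources $2,\dots,N-1$ \emph{fillers}.

Consider the finitely many patterns obtained from RR by inserting at most $y$ filler jobs, and put $\tau=1+\sigma$. As $\delta\to0$, each of these patterns has
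\[
T\to\tau,\qquad J\to J_0=\sigma+\tfrac12(\tau+1/\tau),
\]
and at each of its boundaries, $\Gamma(b)\to\tau+\sigma$ and $a_1(b)d_1(b)\to\sigma\tau$. By \eqref{eq:mu}, the marginal ages converge to
\[
\sigma+\tfrac12(3+\sigma)\ \text{ for source-}1,\qquad \sigma+\tau\ \text{ for a filler},\qquad \sigma+\tau+q_N/2\ \text{ for source-}N .
\]
All three limits exceed $J_0$, because $1/\tau<1<\tau$.

By Lemma~\ref{lem:insert}, for small $\delta$ every insertion into any of these patterns increases $J$. The increase is $O(\delta)$ for a filler, and it is bounded away from zero for sources $1$ and $N$. So IS inserts $y$ fillers, never improves, and returns RR. Thus $\Jis\to J_0\ge1+\sigma$.

A much better schedule dilutes source-$N$. Put $g=\sqrt{3\sigma}=3/\sqrt c$, which exceeds $\sigma$. Let one round consist of a source-$1$ job followed by $\lfloor(g-\sigma)/\delta\rfloor$ source-$2$ jobs. Take $\lceil1/\delta\rceil$ rounds, followed by one job of each of the sources $2,\dots,N$. The period is $O(1/\delta)$, so the sources of weight $\delta^2$ contribute $O(\delta)$ to the system AoI. By \eqref{eq:J},
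\[
\limsup_{\delta\to0}J^*\le\sigma+\frac{3\sigma}{2g}+\frac g2=\frac3c+\frac3{\sqrt c}.
\]
For P-GAW, take $f_1=1/g$ and $f_n=\delta$ for $n\ge3$, and let $f_2$ be determined by $\sum_nf_ns_n=1$. By \eqref{eq:Jpr},
\[
\limsup_{\delta\to0}\Jpr^*\le g+\frac{3\sigma+\sigma^2}{2g}\le\frac6{\sqrt c}.
\]
Since $c-3\sqrt c+12>0$, we conclude that
\begin{equation}\label{eq:lower}
\liminf_{\delta\to0}\frac{\Jis}{J^*}\ge\frac{c+3}{3+3\sqrt c}\ge\frac{\sqrt c}4,\qquad \liminf_{\delta\to0}\frac{\Jis}{\Jpr^*}\ge\frac{\sqrt c}6 .
\end{equation}

\subsection{Tightness of the Guarantees}
Let $\rho(N,c,y)$ be the supremum of $\Jis/J^*$ over all $N$-source systems whose scovs are at most $c$.

\begin{theorem}\label{thm:tight}
For every fixed lookahead $y\ge1$, the following hold.
\begin{enumerate}
\item If constants $\gamma_1,\gamma_2\ge0$ satisfy $\Jis\le\gamma_1J^*+\gamma_2\smax$ for all systems, then $\gamma_1\ge2$ and $\gamma_2\ge1$. If they satisfy $\Jis\le\gamma_1\Jpr^*+\gamma_2\smax$ for all systems, then $\gamma_1\ge1$ and $\gamma_2\ge1$.
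\item The supremum of $\Jis/J^*$ over all systems with $\smax\le2\smin$, and any number of sources, equals $2$. The same is true over systems with deterministic unit service times.
\item For every $N\ge3$ and $c\ge0$,
\[
\tfrac15\sqrt{1+c}\ \le\ \rho(N,c,y)\ \le\ 1.2\cdot10^7\sqrt{1+c}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Letting $M\to\infty$ in Section~\ref{sec:exA} gives both bounds on $\gamma_1$. Together with Theorem~\ref{thm:additive}, it also gives the second statement.

In Section~\ref{sec:exB}, let $\delta\to0$ and then $c\to\infty$. Both $J^*$ and $\Jpr^*$ tend to zero, while $\Jis$ tends to $\smax=1$. Hence $\gamma_2\ge1$ in both cases.

In the third statement, the upper bound is Theorem~\ref{thm:scov}. The lower bound follows from \eqref{eq:lower} when $c\ge16$, and from $\rho\ge1$ when $c<16$.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have characterized the worst-case system AoI of IS for error-free GAW systems, with a fixed lookahead and no limit on the pattern size. Up to one largest mean service time, IS is as good as the best probabilistic scheduler and within a factor of two of the best cyclic one. When the mean service times are unrestricted, its worst-case ratio grows as the square root of the largest scov, for any number of sources from three onward. The reason is visible in Section~\ref{sec:exB}: a long job can be diluted only by a long run of insertions, and variability in another source makes the first insertions of that run unprofitable.

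Several questions remain. We have not optimized the constant in Theorem~\ref{thm:scov}, and we do not know the exact worst-case ratio for deterministic service times with unrestricted means. Our examples depend on $y$, so they do not decide how well IS performs if it is never stopped. Finally, Lemma~\ref{lem:insert} uses the absence of packet errors, and it would be useful to have a counterpart for the models of \cite{drops,massive}.

\end{document}
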